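# The cost of least-squares linear separation with few red points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $p$ red and $q\ge p$ blue points in $\mathbb R^d$, with $d\ge2$ fixed, the MinSum² problem asks for a hyperplane minimizing the sum of squared distances to the points it misclassifies. Aronov et al. solve it in $O(q^d)$ time. We determine how far this can be improved when one color is rare. The problem can be solved in $O(pq^{d-1+\epsilon})$ time. Under the Strong Exponential Time Hypothesis, instances with $p\le q^\gamma$ cannot be solved in $O(q^{d-1+\gamma-\epsilon})$ time, for any $\gamma\in[0,1]$ with $d-1+\gamma>1$. In particular, under this hypothesis a single red point in $\mathbb R^3$ already requires nearly quadratic time. The construction also gives, unconditionally, instances with $p\le q^\gamma$ and at least $q^{d-1+\gamma-\epsilon}$ separate local optima.

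## 1 Introduction

Let $R$ consist of $p$ red points and $B$ of $q$ blue points in $\mathbb R^d$, where $d\ge2$ is fixed and $1\le p\le q$. A *separator* is a hyperplane $H$ with a red side and a blue side. A point is *misclassified* if it lies strictly on the wrong side.

Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [2] charge $H$ for its misclassified points in four ways: by their largest distance from $H$ (MinMax), the sum of their distances (MinSum), the sum of their squared distances (MinSum²), or their number (MinMis). We write $s(H)$ for the MinSum² cost. The bound in [2] for MinSum improves as $p$ decreases, while the bound for MinSum² is $O(q^d)$ for every $p$.

The case $p=1$ already sets MinSum² apart. Put the red point at the origin, inside the convex hull of $B$. For a unit normal $\nu$, the best MinSum cost is $\max_{b\in B}\nu\cdot b$, and the best MinMax cost is half of that. Both problems are therefore solved by a convex hull computation, in $O(q\log q+q^{\lfloor d/2\rfloor})$ time [5]. MinMis reduces to linear programming.

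For MinSum² we prove the following, for all $\epsilon>0$ and $\gamma\in[0,1]$.

1. An optimal separator can be found in $O(pq^{d-1+\epsilon})$ time (Theorem 2.2).
2. Assume SETH and $d-1+\gamma>1$. Then no algorithm solves the instances with $p\le q^\gamma$ in $O(q^{d-1+\gamma-\epsilon})$ time (Theorem 3.10). The case $\gamma=0$ has exactly one red point.
3. There are arbitrarily large instances with $p\le q^\gamma$ in which a sublevel set of $s$ has at least $q^{d-1+\gamma-\epsilon}$ components (Theorem 3.11).

SETH, the Strong Exponential Time Hypothesis [8], states that there is no $\epsilon>0$ such that, for every $w$, satisfiability of $w$-CNF formulas with $n$ variables can be decided in $O(2^{(1-\epsilon)n})$ time.

We know of no published bound for MinSum² that exploits a rare color. Glazenburg, van Kreveld and Staals [7] review later work on these criteria. The closest lower bound is that of Munteanu, Omlor and Phillips [11]. It concerns counting misclassified points, and it obtains exponent $d$ from a conjecture on affine degeneracy testing. Quadratic bounds in geometry have traditionally rested on the 3SUM hypothesis, which is now refuted [1]; see Fischer [6] for a replacement.

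Three ideas below are borrowed. Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [12]. Sets with several small projections are built from polynomials with small coefficients, as by Konyagin and Łaba [9]. Reusing bundles of hyperplanes at many scales was suggested by the long monotone paths of Balogh et al. [4].

## 2 MinSum²: an upper bound

After permuting and reflecting the axes, which gives $2d$ cases, a separator has the equation $\xi_d=\tau+x\cdot(\xi_1,\dots,\xi_{d-1})$, with $|x|_\infty\le1$ and the blue side above. The *residual* of a point $(v,c)\in\mathbb R^{d-1}\times\mathbb R$ is $\tau+v\cdot x-c$. With $t_+=\max(t,0)$,

$$s(x,\tau)=\frac{\sum_{(v,c)\in B}(\tau+v\cdot x-c)_+^2+\sum_{(v,c)\in R}(c-v\cdot x-\tau)_+^2}{1+|x|^2}.\tag{1}$$

Each residual vanishes on a *dual hyperplane* in $(x,\tau)$-space. Zero cost can be detected by linear programming, so we assume that the minimum is positive.

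The *balance* is the sum of the residuals of the misclassified points. It is half the $\tau$-derivative of the numerator of (1), so it vanishes at every local optimum. This is the "correct average" condition of [2]. Hence a local optimum misclassifies points of both colors, and it lies in a bounded simplex that can be computed in advance.

**Observation 2.1.** *Suppose no red dual hyperplane crosses a simplex, and some red point is misclassified in its interior. On that simplex the balance agrees with a convex function that is strictly increasing in $\tau$.*

Indeed, the red points contribute an affine function with positive $\tau$-coefficient, and each blue point contributes the positive part of its residual.

We use three known facts.

- For constant $t$, one can choose in linear time $O(t\log t)$ members of a set of hyperplanes, so that any open simplex avoiding them is crossed by at most a $1/t$ fraction of the set [10].
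- In an arrangement of $n$ hyperplanes, the cells meeting the boundary of a convex set have total complexity $O(n^{d-1}\log n)$ [3].
- An affine function plus the positive parts of $n$ affine functions can be minimized over a simplex in $O(n)$ time [13].

**PROCEDURE: FEW-RED-MINSUM²**

With each simplex we store the dual hyperplanes crossing it, and the sum of squared residuals of the other points that are misclassified in it.

1. If no hyperplane crosses the simplex, minimize (1) over it in constant time.
2. Otherwise choose $O(t\log t)$ hyperplanes of each color as above, and triangulate their arrangement within the simplex.
3. If no red hyperplane crosses the simplex, keep only those new simplices in which a red point is misclassified and the balance has a zero. Otherwise keep all of them.
4. Recurse on the simplices kept.

The test in Step 3 takes linear time, since the maximum of the balance is at a vertex and its minimum is given by the third fact.

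Take $t$ large. After $\lceil\log_t(p+1)\rceil$ rounds there are $O(p^{d+\epsilon})$ simplices, each crossed by no red hyperplane and at most $q/p$ blue ones. These rounds take $O(qp^{d-1+\epsilon})$ time.

From then on, Observation 2.1 and the second fact leave $t^{d-1}\log^{O(1)}t$ children per simplex. Cells that only touch the zero set are counted by applying the second fact to two nearby level sets. Each of the $O(p^{d+\epsilon})$ simplices therefore takes $O((q/p)^{d-1+\epsilon})$ time.

We have charged unit cost for algebraic operations of constant degree. Each round multiplies bit lengths by a constant independent of $t$, so the bound also holds on a word RAM for coordinates of $O(\log q)$ bits.

Finally, every component of a set $\{s<\lambda\}$ contains a local optimum, and each leaf of the recursion meets $O(1)$ components.

**Theorem 2.2.** *For fixed $d\ge2$ and $\epsilon>0$, the* MinSum² *problem can be solved in $O(pq^{d-1+\epsilon})$ time. If the optimum is positive, every set $\{H:s(H)<\lambda\}$ has $O(pq^{d-1+\epsilon})$ components.*

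## 3 MinSum²: lower bounds

We first translate functions into point sets, and formulas into functions. We then treat one red point. That construction serves as the local model for the general case.

### 3.1 From functions to point sets

Call $F$ *admissible*, with *rise* $a$ and *fall* $b$, if

$$F(x,\tau)=Q(x,\tau)+\sum_j\pm(\tau+v_j\cdot x-c_j)_+^2,$$

where there are $a$ plus signs and $b$ minus signs, and $Q$ is a quadratic polynomial whose $\tau^2$-coefficient is an integer $N\ge b+2d$. Such a function is convex in $\tau$.

**Lemma 3.1.** *Let $F$ be admissible, and let $U$ bound $a$, $N$ and the absolute values of all its coefficients. There are numbers $K,\lambda>0$ and an instance with $b+1$ red points and between $N-b-1$ and $a+N+2d$ blue points such that:*

1. *if $|(x,\tau)|_\infty\le U$, then $s(x/K,\tau)=\lambda+F(x,\tau)/(1+|x/K|^2)$ and $|x/K|\le1$;*
2. *if $F\ge1/4$ everywhere, then every separator has cost at least $\lambda+1/8$.*

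*The coordinates, $K$ and $\lambda$ are bounded by $U^{O(1)}$.*

*Proof.* Put $n=N-b$, $K=8nU$ and $x'=x/K$. Since $-t_+^2=(-t)_+^2-t^2$, we can represent each plus term by a blue point and each minus term by a red point. What remains of $F$ has the form

$$n(\tau-\tau_0(x'))^2+(x',1)^{\mathsf T}D\,(x',1),$$

with $\tau_0$ affine and $D$ a symmetric matrix.

Choose $y_1,\dots,y_n\in\mathbb R^d$ as follows. The last coordinate of $y_1$ is $-\sqrt{(n-1)/n}$, and that of every other $y_j$ is $1/\sqrt{n(n-1)}$. For $2(d-1)$ of the latter vectors, the first $d-1$ coordinates run through $\pm e_i/\sqrt2$. All remaining entries are zero. Then $\sum y_j=0$ and $\sum y_jy_j^{\mathsf T}=I$.

Add $n$ points with residuals

$$\tau-\tau_0(x')+\big((\lambda I+D)^{1/2}y_j\big)\cdot(x',1),$$

the first red and the others blue. Their squared residuals sum to the remaining quadratic plus $\lambda(1+|x'|^2)$. If $\lambda$ is a sufficiently high power of $U$, all of them are misclassified whenever

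$$|x'|_\infty\le1/(2n),\qquad|\tau|\le\sqrt\lambda/(2n).$$

In this region $s=\lambda+F/(1+|x'|^2)$. For each such $x'$, the cost is convex in $\tau$ and is larger at both ends of the interval than at $\tau=0$. Its minimum over all $\tau$ is thus attained in the interval.

Finally add the blue points $(\pm\Gamma e_i,\Gamma/(4n))$, $i<d$, where $\Gamma$ is a still higher power of $U$. They are well classified in the range of assertion 1, and they never lower the cost.

Let $\nu=(\nu',\nu_d)$ be a unit normal pointing to the red side. Its largest inner product with these points is $\Gamma(|\nu'|_\infty+\nu_d/(4n))$. This is $\Omega(\Gamma/n)$ unless $\nu$ is a positive multiple of some $(x',-1)$ with $|x'|_\infty\le1/(2n)$. For any other normal, one of these points or the last red point is therefore misclassified by a distance $\Omega(\Gamma/n)$. ∎

Moving every point by at most $\Delta$ changes $\sqrt{s(H)}$ by at most $\Delta\sqrt{p+q}$. We may thus scale the instance by a polynomial factor and round it to integers, keeping half of any gap of $1/8$ around $\lambda$. If the $i$th point is rounded to be congruent to $(i,i^2,\dots,i^d)$ modulo a prime exceeding $p+q$, the Vandermonde determinant shows that the result is in general position.

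We will work in sheared coordinates $u=(X,Y)\in\mathbb R^{d-1}\times\mathbb R$, where $x=X+\eta Ye_1$ and $\tau=Y$ for some $\eta\ge0$. The $\tau$-direction is then $\zeta=(-\eta e_1,1)$.

A *unit spline* is a $C^1$ piecewise quadratic function of one variable with integer leading coefficients. Its rise and fall are the total upward and downward jumps of these coefficients. If $f$ is a unit spline and $\ell$ is a linear form with $\ell(\zeta)>0$, then $f(\ell(u))/\ell(\zeta)^2$ contributes that rise and fall to an admissible function.

**Observation 3.2.** *Let $f$ be continuous and piecewise linear, with slopes at most $S$ in absolute value. After each corner is rounded within an interval of length at most $S\ell(\zeta)^2$, the function $f(\ell(u))$ contributes rise and fall one per corner. Rounding preserves constant upper and lower bounds on $f$.*

To see this, replace each corner of $\ell(\zeta)^2f$ by a tangent parabolic arc with leading coefficient $\pm1$. In our uses the rounding intervals will be disjoint.

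### 3.2 From formulas to functions

Fix a small $\epsilon>0$ and a clause width $w\ge6$. For a constant $\delta>0$ and a large integer $M$, put

$$A=\lceil(2M^\delta)^w\rceil,\qquad\beta=\frac1{40dA},\qquad\rho=A^8,\qquad L=\lceil M^{1+\epsilon}\rceil.$$

Asymptotic notation refers to $M\to\infty$. The letter $C$ denotes constants depending only on $d$. A factor is *small* if it is $O(A^c)$ with $c$ independent of $\delta$. We choose $\delta$ last, so that each of the finitely many small factors below is at most $M^{\epsilon/10}$.

All primes used in the construction lie in $[M^\delta,2M^\delta]$, and each is assigned to a coordinate $j(\pi)\in\{1,\dots,d\}$. For a set $S$ of at most $w$ primes, let $\Pi_S$ be their product. The Chinese remainder theorem gives $a_S\in\{1,\dots,\Pi_S\}^d$ with

$$a_S\equiv e_{j(\pi)}\pmod\pi\qquad(\pi\in S).\tag{2}$$

A *basic form* is $\ell(u)=a\cdot u/a_d$, where $a\in\mathbb Z^d$, $|a|_\infty\le A$ and $a_d\ge1$. A *test function* is a sum $h(u)=\sum h_\ell(\ell(u))$ over $O(1)$ basic forms. Each $h_\ell:\mathbb R\to[0,1]$ must be $C^3$ and piecewise polynomial of bounded degree, with its first three derivatives $O(A^3)$.

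**Lemma 3.3.** *Let $1\le r\le M$, and let $\Phi$ be a $w$-CNF formula with at most $\log_2(rM^{d-1-\epsilon})$ variables. There are a test function $h$ and an odd integer $\Pi\le r$ such that:*

1. *if $\Phi$ is unsatisfiable, then $h\ge1$ everywhere;*
2. *otherwise there is an integer point $(X^*,Y^*)$ with $X^*\in[0,M)^{d-1}$, such that $h(X^*,Y)=0$ whenever $Y$ is within $\beta$ of $Y^*+\Pi\mathbb Z$.*

*Proof.* Assign distinct primes to each coordinate $j<d$ for as long as their product is at most $M$. Do the same for coordinate $d$ with the bound $r$, and call that product $\Pi$. A residue modulo $\pi$ can encode $\lfloor\log_2\pi\rfloor$ variables through a fixed surjection. Hence the residues $u_{j(\pi)}\bmod\pi$ of an integer point $u$ encode an assignment to $\Phi$.

By (2), the integer $a_S\cdot u$ determines all the variables belonging to $S$. Call it *bad* if they falsify a clause. For each $S$, take a function of $a_S\cdot u$ equal to $1$ within $1/10$ of the bad integers and $0$ within $1/10$ of the others. For each of the forms $Y$ and $X_j+Y$, take a function equal to $0$ within $\beta$ of $\mathbb Z$ and $1$ at distance at least $2\beta$ from $\mathbb Z$. Let $h$ be the sum.

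If $h(u)<1$, then $u$ is within $4\beta$ of an integer point in every coordinate. Since $4dA\beta=1/10$, that point encodes a satisfying assignment. Assertion 2 follows from the Chinese remainder theorem. ∎

### 3.3 $p=1$

With one red point we must have fall zero, so second derivatives can only increase with $\tau$. We need a function with this property whose minimum is nevertheless attained on an entire hypersurface. We obtain it from

$$\sigma(u)=Y+2|X|^2/L,\qquad G(u)=\rho\,(L+\sigma(u))^3.$$

The part of $G$ of degree at most two is $Q_0=\rho(L^3+3L^2Y+6L|X|^2+3LY^2)$.

**Lemma 3.4.** *Given a test function $h$, there is a list of $O(1)$ basic forms, with polynomials $g_\ell$ of degree at most six and unit splines $\hat g_\ell$ of fall zero and rise $O(\rho L)$, such that:*

1. *$G=Q_0+\sum g_\ell\circ\ell$;*
2. *$\hat G:=Q_0+\sum\hat g_\ell\circ\ell$ equals $G+h+o(1)$ for $|u|_\infty\le M^{1+\epsilon/3}$;*
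3. *for $|t|\le M^{1+\epsilon/2}$, $g_\ell''$ is increasing, $\hat g_\ell-g_\ell=O(1)$ and $\hat g_\ell''-g_\ell''=O(A^3)$;*
4. *$\hat g_\ell''=O(\rho M^{1+\epsilon/2})$ everywhere.*

*Proof.* For each form of $h$ put $g_\ell(t)=A^4t^3$. Append the forms $Y+v\cdot X$, $v\in\{-3,\dots,3\}^{d-1}$, with $h_\ell=0$. For $j\le6$, the $j$th powers of the appended forms span the homogeneous polynomials of degree $j$, because no nonzero polynomial of degree at most six vanishes on this grid.

The cubic part of $G$ is $\rho(Y^3+12Y|X|^2)$, which is exactly the average of $\rho(Y+v\cdot X)^3$ over the grid. Its part of degree $j\ge4$ has coefficients $O(\rho L^{3-j})$. The cubics already chosen have coefficients $O(A^7)$ as polynomials in $u$. We can therefore satisfy assertion 1 so that each appended form has

$$g_\ell'''(t)=(6+o(1))\rho/7^{d-1}\qquad(|t|\le2M^{1+\epsilon/2}).$$

On this interval every $f=g_\ell+h_\ell$ has $f'''=\Theta(\varrho)$, where $\varrho$ is $A^4$ or $\rho$. Cut the interval wherever $f''/2$ is an even integer. Each block between consecutive cuts has length $\Theta(1/\varrho)$ and mass two under the measure $f'''(c)\,dc/2$.

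Taylor's formula at the first cut writes $f$ as a quadratic with integer leading coefficient, plus the integral of $(t-c)_+^2$ against this measure. Replace the measure on each block by two unit masses, placed at its mean plus and minus its standard deviation. This defines $\hat g_\ell$.

The moments of orders zero, one and two are preserved. The error from a block therefore vanishes at distance greater than $O(1/\varrho)$ from it, and is $O(\varrho^{-2})$ nearby. Thus $\hat g_\ell-f=o(1)$ and $\hat g_\ell''-f''=O(1)$ for $|t|\le M^{1+\epsilon/2}$, and the assertions follow. ∎

Let $|\tilde c|_\infty\le M^{1+\epsilon/4}$, $2\le m\le2M$ and $z=(z_X,z_Y)$. Write $\sigma_0=\sigma(\tilde c)$ and $\sigma=\sigma(\tilde c+z)$. Expansion gives

$$G(\tilde c+z)-G(\tilde c)-\nabla G(\tilde c)\cdot z=V_{\tilde c}(z)+\kappa(\tilde c)|z_X|^2,\tag{3}$$

where

$$V_{\tilde c}(z)=\rho(\sigma-\sigma_0)^2(3L+\sigma+2\sigma_0),\qquad\kappa(\tilde c)=6\rho(L+\sigma_0)^2/L.$$

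On the box $|z|_\infty\le3m$ we have $\sigma-\sigma_0=z_Y+o(m)$. So $V_{\tilde c}\ge0$ there, and $V_{\tilde c}\ge\rho L$ on the faces $z_Y=\pm3m$. It vanishes on the *sheet* $\sigma=\sigma_0$, which separates these two faces.

By assertion 4, the terms $\hat g_\ell\circ\ell$ have Hessians $o(\rho L)$. Hence $\hat G$ has Hessian at least $4I$ wherever the Hessian exists. Together with assertion 2, this gives

$$\hat G(\tilde c+z)-G(\tilde c)-\nabla G(\tilde c)\cdot z\ge|z|^2-M^C\qquad\text{for all }z.\tag{4}$$

Say that a family of admissible functions *decides* $\Phi$ if the following holds. When $\Phi$ is satisfiable, some member is at most $1/4$ at a point of polynomially bounded norm. Otherwise all members are at least $3/4$ everywhere.

**Lemma 3.5.** *A formula as in Lemma 3.3, with $r=1$, is decided by at most $M^\epsilon$ admissible functions with fall zero, rise $O(\rho L)$ and $N=\Theta(\rho L)$.*

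*Proof.* Take $\eta=0$, $m=M$ and $\tilde c=(0,\vartheta)$, for each $\vartheta\in\beta\mathbb Z\cap[0,1]$. Let $F_0(z)$ be the left side of (4) minus $\kappa(\tilde c)|z_X|^2$. For a sufficiently high power $\Lambda$ of $M$, put

$$F(z)=F_0(z)+\sum_{j<d}\sum_\pm\big(z_Y+\Lambda(\pm z_j-3m/2)\big)_+^2.$$

If $|z_X|_\infty\ge2m$, then (4) and the inequality $y^2+(y+t)_+^2\ge t^2/2$ for $t\ge0$ give

$$F\ge\Lambda^2|z_X|_\infty^2/32-M^C(1+|z_X|^2)\ge1.$$

On the box $|z|_\infty\le3m$ we have $F_0=V_{\tilde c}(z)+h(\tilde c+z)+o(1)$. The function $F_0$ is convex in $z_Y$, and it is larger on the top and bottom faces than on the sheet. So for $|z_X|_\infty\le2m$ its minimum over $z_Y$ lies in the box. If $\Phi$ is unsatisfiable, it follows that $F\ge1-o(1)$ everywhere.

If $\Phi$ is satisfiable, then for some $\vartheta$ the height of the sheet above $X^*$ is within $\beta$ of an integer. At that point $F=o(1)$. ∎

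### 3.4 $p\le q^\gamma$, $\gamma>0$

We would like the same blue points to serve $r\approx M^\gamma$ sheets. Convexity in $\tau$ prevents us from stacking the sheets. We therefore cut them into about $r^d$ pieces and move the pieces apart, in such a way that they still share their blue dual hyperplanes. Red points then make each piece a valley. Treating the pieces one at a time would take $r^d$ red points, and a hierarchy of scales reduces this to roughly $r$.

**The centers.** Assume $4\epsilon<\gamma\le1$ and put $\gamma'=\gamma-4\epsilon$. Choose $k$ with $(1-1/d)^k\le\epsilon$, and put $\gamma_i=(\gamma'/d)(1-1/d)^{k-i}$ for $1\le i\le k$. Then

$$d\gamma_i+\sum_{j>i}\gamma_j=\gamma',\qquad\gamma'-\epsilon\le\sum_i\gamma_i\le\gamma'.\tag{5}$$

Let $T$ be an even integer, sufficiently large in terms of $d$ and $\epsilon$. For $i\ge0$ put

$$\omega=\lceil M^\epsilon\rceil,\qquad D_i=T^{i+1},\qquad\Omega_i=\omega^{D_i}.$$

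Thus $\Omega_{i+1}=\Omega_i^T$, and every $M^C$ below is at most $\Omega_0^{1/10}$. Set $\eta_i=\Omega_i^{-2}$ for $i\ge1$, and $\eta=\eta_1+\dots+\eta_k$.

For $1\le i\le k$, the *positions* of level $i$ are the integers $e\in[2dD_i,(2d+1)D_i)$. To each such position and each coordinate $j$, assign $\lfloor\gamma_i/(\delta D_i)\rfloor$ new primes, with product $\Pi_{e,j}$. Each prime has a variable $\alpha_\pi\in\{0,\dots,\pi-1\}$. Define digit vectors $y_e\in\mathbb Z^d$ by

$$y_{e,j}=\sum_{\pi\mid\Pi_{e,j}}\alpha_\pi\,\Pi_{e,j}/\pi.$$

This digit runs through a complete residue system modulo $\Pi_{e,j}$, and its residue modulo $\pi$ determines $\alpha_\pi$. All digits at position $e$ are below an integer $b_e=\Theta(\Pi_{e,j})=O(M^{\gamma_i/D_i})$.

A *center* is a point $c=\sum_e\omega^ey_e$. It is an *$i$-center* if its digits below level $i$ vanish. So all centers are $1$-centers, and the only $(k+1)$-center is $0$. Every $i$-center is the sum of an $(i+1)$-center, its *parent*, and an *offset*. The coordinates of the offset are multiples of $\Omega_i^{2d}$ smaller than $\Omega_i^{2d+1}$.

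Let $r=\min_j\prod_e\Pi_{e,j}$, so that $M^{\gamma-6\epsilon}\le r=O(M^{\gamma'})$. Let $m$ be the power of two in $[M/r,2M/r)$. The box $|u-c|_\infty\le3m$ is the *island* of $c$. It will imitate the box of the same size around

$$\tilde c=o+m\sum_eI_ey_e,\qquad\text{where }K_e=dAb_e,\quad I_e=7dA\prod_{e'<e}(2K_{e'}+1).$$

Here $o$ is a translation, chosen later, whose norm is at most $M$ times a small factor. The same bound then holds for every $\tilde c$.

**Lemma 3.6.** *There are a $C^1$ function $E$ with $M^C$-Lipschitz gradient, and an admissible function $\hat E$ with fall at most $M^{\gamma'+\epsilon}$, rise $O(\rho L)$ and $N=(3+o(1))\rho L$, as follows. If $J_c$ is the affine function tangent to $E$ at a center $c$, then:*

1. *$E(c)$ and $\nabla E(c)$ are polynomials in the $\alpha_\pi$, of degrees at most six and five;*
2. *on the island of $c$, $(\hat E-J_c)(c+z)=V_{\tilde c}(z)+\kappa(\tilde c)|z_X|^2+h(\tilde c+z)+o(1)$;*
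3. *$(\hat E-J_c)(u)\ge|u-c|^2-M^C$ for all $u$.*

*Proof.* Fix a form $\ell=a\cdot u/a_d$ from Lemma 3.4, and drop the subscript from $g_\ell$ and $\hat g_\ell$. For integer strings $n=(n_e)$ with $|n_e|\le K_e$, put

$$t_n=\sum_e\omega^en_e/a_d,\qquad\tilde t_n=\ell(o)+m\sum_eI_en_e/a_d.$$

Both sequences increase in lexicographic order, highest position first. The string $n_e=a\cdot y_e$ gives $t_n=\ell(c)$ and $\tilde t_n=\ell(\tilde c)$. On an island, $|\ell(z)|\le\mu:=3dAm/a_d$. Consecutive $\tilde t_n$ are more than $2\mu$ apart, and consecutive $t_n$ are more than $\Omega_1$ apart. The number of strings is at most $r$ times a small factor.

Let $\phi(t)=\tilde t_n$ for the largest $t_n\le t$, extended as a constant to the left of the first node $t_{\min}$. Define

$$f(t)=\int_{t_{\min}}^t(t-y)\,g''(\phi(y)+\mu)\,dy.$$

We claim that for any polynomial $P$, the integral $\int_{t_{\min}}^{t_n}P(y,\phi(y))\,dy$ is a polynomial in $n$ of degree at most $\deg P+1$.

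Split its range into blocks indexed by a position $e$ and an integer $j\in[-K_e,n_e)$. The block has length $\omega^e/a_d$. It starts at $t_{n'}$, where $n'$ agrees with $n$ above $e$, equals $j$ at $e$, and is minimal below $e$. On this block, $\phi(t_{n'}+y)-\tilde t_{n'}$ depends only on $e$ and $y$. The integral over the block is thus a polynomial of degree at most $\deg P$ in $j$ and the higher entries of $n$. Summation over $j$ raises the degree by at most one, which proves the claim.

Since $\deg g''\le4$, the values $f(t_n)$ and $f'(t_n)$ have degrees at most six and five.

Now define a unit spline $\hat f$. For $|z|\le\mu$ put

$$\hat f(t_n+z)=f(t_n)+f'(t_n)z+\hat g(\tilde t_n+z)-g(\tilde t_n)-g'(\tilde t_n)z.$$

In the gap following this interval, $f''$ is the constant $H=g''(\tilde t_n+\mu)$. The values and slopes prescribed at the ends of the gap differ from those of $f$ by at most $M^C$. The gap is so long that they can be matched by adding to $f$ a cubic whose second derivative is at most $1$ in absolute value there.

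The resulting second derivative lies in $[2j,2j+4]$, where $j=\lfloor(H-1)/2\rfloor$. Replace it by $2j+4$ on one subinterval and $2j$ elsewhere, preserving its integral and first moment. This is done by centering the subinterval at the centroid of the excess over $2j$. The values and slopes at the ends are unchanged. Beyond the first and last intervals, continue the end pieces.

By assertion 3 of Lemma 3.4, each gap contributes fall $O(A^3)$, and there is no fall elsewhere. Also $\hat f''=O(\rho M^{1+\epsilon/2})$ everywhere, so the rise is $O(\rho L)$.

Restore the subscripts, and evaluate $Q_0$ at $(x,\tau)$ in place of $(X,Y)$. Put

$$E=Q_0(x,\tau)+\sum_\ell\frac{f_\ell(\ell(u))}{\ell(\zeta)^2},\qquad\hat E=Q_0(x,\tau)+\sum_\ell\frac{\hat f_\ell(\ell(u))}{\ell(\zeta)^2}.$$

Assertion 1 follows from the claim. Once $J_c$ is subtracted, replacing $\eta$ by zero in these formulas changes the value on the island by $O(M^C\eta)=o(1)$. Assertion 2 therefore follows from Lemma 3.4 and (3). Assertion 3 is proved as (4) was. ∎

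It remains to subtract $J_c$ and $\kappa(\tilde c)|z_X|^2$ on every island, using little fall. We need forms that take few values on the centers.

Say that a form has *order $i$* if its coefficients are Laurent polynomials in $\omega$ with integer coefficients $O(A)$ and exponents at most $(2d+2)D_i$ in absolute value. Say that it *reads $S$* if, as a vector of such polynomials, it is congruent to $a_S$ modulo $\Pi_S$.

**Lemma 3.7.** *A form of order $i$ takes $O(M^{\gamma'+\epsilon})$ values on the $i$-centers, or on all centers if $i=0$. If it reads $S$, its value at such a center determines $\alpha_\pi$ for every $\pi\in S$.*

*Proof.* On the offsets of a level $j>i$, the value is a Laurent polynomial in $\omega$ with at most $D_j(1+(4d+5)/T)$ coefficients, each $O(AM^{\gamma_j/D_j})$. These levels together therefore give at most $M^{\sum_{j>i}\gamma_j+\epsilon}$ values. For $i\ge1$ there are $O(M^{d\gamma_i})$ offsets of level $i$. Now apply (5).

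The value at a center has coefficients smaller than $\omega/2$ in absolute value, so it determines them. The coefficient of $\omega^e$ is congruent to $a_S\cdot y_e$ modulo $\Pi_S$. By (2), it determines $\alpha_\pi$ for the primes of $S$ at position $e$. ∎

**Observation 3.8.** *A polynomial $P$ of degree at most six in the $\alpha_\pi$ is a sum $\sum_{|S|\le6}P_S$, where $P_S$ depends only on the variables in $S$ and $\max|P_S|\le64\max|P|$.*

Here the maxima are over the allowed values of the variables. Take $P_S(\alpha)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(\alpha^{S'})$, where $\alpha^{S'}$ has the variables outside $S'$ set to zero. This expression vanishes for $|S|>6$.

**Removing the tangent functions.** For $1\le i\le k$ put

$$\theta_i(u)=\Omega_i^{2d+2}\Big(X_1+(\eta_1+\dots+\eta_i)Y+\sum_{j=2}^{d-1}\eta_i^jX_j\Big),\qquad\Delta_i=\Omega_i^{2d+4}.$$

This is an integer form of order $i$, and $|\theta_i(\zeta)|\le1/\Omega_i$.

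Its values on the offsets of level $i$ are multiples of $\Delta_i$, and they are distinct. To see this, suppose it vanishes on an integer vector with entries smaller than $\Omega_i$ in absolute value. The number $X_1+(\eta_1+\dots+\eta_{i-1})Y$ is a multiple of $\eta_{i-1}$, or of $1$ when $i=1$. The remaining terms in the parentheses are $O(1/\Omega_i)$, so this number is zero. It follows in turn that $Y,X_2,\dots,X_{d-1}$ and $X_1$ are zero.

For each set $S$ of at most six primes of levels at least $i$, consider the forms

$$\ell_0(u)=a_S\cdot u+\Pi_S\theta_i(u),\qquad\ell_j(u)=\ell_0(u)+\Pi_Su_j\quad(1\le j\le d).$$

They have order $i$, they read $S$, and their values at $\zeta$ lie in $[1/2,M^C]$. Distinct values of any one of them on the $i$-centers are at least $(1-o(1))\Pi_S\Delta_i$ apart. Indeed, parents contribute multiples of $\Omega_{i+1}^{2d}$, offsets contribute much less, and $\theta_i$ separates the offsets.

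Let $c$ be an $i$-center with parent $c'$. By Lemma 3.6, the value and gradient of $J_{c'}-J_c$ at $c$ are polynomials of degree at most six in the $\alpha_\pi$. They are bounded by $M^C\Omega_i^{4d+2}$ and $M^C\Omega_i^{2d+1}$, respectively. Split them by Observation 3.8.

Since $u_j=(\ell_j-\ell_0)/\Pi_S$, the part belonging to $S$ is a sum of affine functions of the numbers $\ell_j(u-c)$, $0\le j\le d$. By Lemma 3.7, the $j$th of these functions is determined by $\ell_j(c)$. Prescribe it within $\Pi_S\Delta_i/5$ of $\ell_j(c)$. Prescribe zero at distance at least $\Pi_S\Delta_i/3$ from all such values. Interpolate linearly and round the corners by Observation 3.2. The rounding intervals have length at most $M^C\Omega_i^{2d+1}=o(\Delta_i)$.

Let $Z_i$ be the sum over all $S$ and $j$. Then $|Z_i|\le M^C\Omega_i^{4d+5}$ everywhere, and

$$Z_i(u)=J_{c'}(u)-J_c(u)\quad\text{if }|u-c|\le2\Omega_i^{2d+3}\text{ and }|(\theta_i+Y)(u-c)|\le\Delta_i/10.\tag{6}$$

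In the same way build a *wall* $W_i\ge0$, a function of $\theta_i+Y$. It vanishes within $\Delta_i/20$ of the values of this form at the $i$-centers. It equals $\Omega_i^{4d+11/2}$ at distance at least $\Delta_i/10$ from all of them. Its slopes are $o(\Delta_i)$, so there is room for the rounding.

**Removing the quadratic term.** The coefficient $\kappa(\tilde c)$ is a polynomial of degree at most four in the $\alpha_\pi$, bounded by $M^C$. Split it as $\sum\kappa_S$. For $j<d$ and an integer $e$ with $|e|\le C/\epsilon$, the forms

$$\ell^0(u)=a_S\cdot u,\qquad\ell^\pm(u)=a_S\cdot u\pm\Pi_S\omega^eX_j$$

have order $0$ and read $S$. For $|z|_\infty\le3m$,

$$\frac{\ell^+(z)^2}{\ell^+(\zeta)^2}+\frac{\ell^-(z)^2}{\ell^-(\zeta)^2}-2\,\frac{\ell^0(z)^2}{\ell^0(\zeta)^2}=2\Big(\frac{\Pi_S\,\omega^e}{a_{S,d}}\Big)^2z_j^2+O(M^C\eta).$$

Expansion in base $\omega^2$ gives a combination of these expressions equal to $-\kappa_Sz_j^2+o(1)$. Its multipliers are integers of absolute value at most $\omega^2$, and they depend only on the variables in $S$.

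To localize the squares, let $\psi$ be the even unit spline equal to $t^2$ on $[0,1]$, to $2-(t-2)^2$ on $[1,3]$, to $(t-4)^2$ on $[3,4]$, and to zero afterwards. At each value $\ell(c)$ of each of these forms, place the required multiple of $\Lambda^2\psi((t-\ell(c))/\Lambda)$. Here $\Lambda=M^C$ exceeds $|\ell(z)|$ on the islands. Distinct values of a form are more than $\Omega_1$ apart, so the supports are disjoint.

Divide each spline by $\ell(\zeta)^2$, and let $Z_0$ be the sum. Then $|Z_0|\le M^C$ everywhere, and $Z_0(c+z)=-\kappa(\tilde c)|z_X|^2+o(1)$ on every island.

The last wall $W_0\ge0$ is a sum of functions of the forms $\Omega_0X_j+Y$, $j<d$. Each vanishes within $3\Omega_0m/2$ of the values of its form at the centers. It equals $\Omega_0^{1/2}$ at distance at least $2\Omega_0m$ from all of them, and it has slopes $O(\Omega_0^{-1/2})$.

We can now define

$$F=\hat E-J_0+\sum_{i=0}^k(Z_i+W_i).$$

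By Lemmas 3.6 and 3.7, its fall is $O(\omega^2M^{\gamma'+\epsilon})=o(M^\gamma)$. Its rise is $O(\rho L)$ and $N=(3+o(1))\rho L$, so it is admissible.

Let $u$ lie in the island of $c$, and let $c_i$ be the $i$-center obtained from $c$ by deleting the digits below level $i$. Then $|u-c_i|=O(\Omega_{i-1}^{2d+1})$, and so $(\theta_i+Y)(u-c_i)=o(\Delta_i)$. Hence the walls $W_1,\dots,W_k$ vanish, and the identities (6) telescope. On each island,

$$F(c+z)=V_{\tilde c}(z)+h(\tilde c+z)+W_0(c+z)+o(1),\tag{7}$$

and $W_0(c+z)=0$ there if $|z_X|_\infty\le m$.

**Lemma 3.9.** *A formula as in Lemma 3.3, with the present $r$, is decided by the functions $F$ arising from at most $M^\epsilon$ translations $o$.*

*Proof.* Suppose $\Phi$ is unsatisfiable and $F(u)<3/4$. We locate $u$ level by level. Assume that for some $(i+1)$-center $c'$,

$$\sum_{j>i}Z_j(u)=J_0(u)-J_{c'}(u).$$

This holds for $i=k$ with $c'=0$. If $i\ge1$, assertion 3 of Lemma 3.6 gives

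$$F(u)\ge|u-c'|^2+W_i(u)-M^C\Omega_i^{4d+5}.$$

Thus $|u-c'|\le\Omega_i^{2d+3}$, and $W_i(u)$ is below its full height. So $(\theta_i+Y)(u)$ is within $\Delta_i/10$ of $(\theta_i+Y)(c''+y)$, for some $(i+1)$-center $c''$ and some offset $y$.

The values of $\theta_i+Y$ at $c'$ and $c''$ are multiples of $\Omega_{i+1}^{2d}$, and they differ by $O(\Omega_i^{4d+5})$. They are therefore equal. Now (6) applies with $c=c'+y$, and the assumption holds one level lower.

At $i=0$ we obtain a center $c$ with $F(u)\ge|u-c|^2+W_0(u)-M^C$. Then $z=u-c$ has $|z|\le M^C$, and every term of $W_0$ is below its full height. It follows that $|z_X|_\infty\le2m+1$.

The line $u+\mathbb R\zeta$ therefore crosses the island of $c$ from its bottom face to its top face. Along this segment $W_0$ varies by $o(1)$. By (7), $F$ is larger at both ends than at the point where the segment meets the sheet. Since $F$ is convex along $\zeta$, its minimum on the line lies in the segment. But there $F\ge h-o(1)\ge1-o(1)$, a contradiction.

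Now we choose the translations, and suppose $\Phi$ is satisfiable. Every integer in $[0,r)$ can be written as $n_0+\sum_eI_en_e$, with $0\le n_0<7dA$ and $0\le n_e\le2K_e$. In coordinate $j$, each $n_e$ equals $y_{e,j}+\iota_e\Pi_{e,j}$ for some digit $y_{e,j}$ and some integer $\iota_e=O(A)$.

Enumerate $n_0$ and the $\iota_e$ in all coordinates, together with $\vartheta\in\beta\mathbb Z\cap[0,1]$. This gives a small number of translations, of the promised norm, for which every point

$$mn+(0,\vartheta),\qquad n\in\{0,\dots,r-1\}^d,$$

occurs as some $\tilde c$.

Choose $n_1,\dots,n_{d-1}$ with $|mn_j-X_j^*|\le m$. Above $X^*$, the sheet through $\tilde c$ has height $mn_d+\vartheta$ plus a number independent of $n_d$ and $\vartheta$. Choose $\vartheta$ so that this height is within $\beta$ of an integer. Since $m$ is coprime to $\Pi\le r$, we can then choose $n_d$ to make that integer congruent to $Y^*$ modulo $\Pi$. At this point (7) gives $F=o(1)$. ∎

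### 3.5 Running time and local optima

Each of our functions can be constructed in $O(M^{1+3\epsilon})$ time, without listing all the centers.

- The values of a form are generated by introducing the variables $\alpha_\pi$ one at a time, removing duplicates and keeping one center per value.
- The numbers $f(t_n)$ and $f'(t_n)$ are obtained by prefix sums.
- Each entry $P_S$ of Observation 3.8 takes at most $64$ evaluations.
- Each knot of $\hat g_\ell$ depends on one block, and each knot in a gap of $\hat f_\ell$ depends on $O(1)$ blocks. They can be approximated to any fixed inverse polynomial accuracy in polylogarithmic time each.

All coefficients are bounded by a power of $M$ that depends only on $d$ and $\epsilon$.

Apply Lemma 3.1 to each $F-1/2$, using Lemma 3.5 if $\gamma=0$ and Lemma 3.9 otherwise. We obtain at most $M^\epsilon$ instances with

$$M\le q\le M^{1+2\epsilon},\qquad p\le M^\gamma\le q^\gamma.$$

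Their optimal costs decide any $w$-CNF formula with $n\le(d-1+\gamma-7\epsilon)\log_2M$ variables. An $O(q^{d-1+\gamma-\epsilon_0})$ algorithm would do this in total time

$$O\big(M^{\epsilon+(1+2\epsilon)(d-1+\gamma-\epsilon_0)}+M^{1+4\epsilon}\big).$$

If $d-1+\gamma>1$ and $\epsilon$ is sufficiently small, then for the least permitted $M$ this is $O(2^{(1-\epsilon_1)n})$, with $\epsilon_1>0$ independent of $w$.

**Theorem 3.10.** *Let $d\ge2$ and $\gamma\in[0,1]$ satisfy $d-1+\gamma>1$, and let $\epsilon_0>0$. Unless SETH fails,* MinSum² *cannot be solved in $O(q^{d-1+\gamma-\epsilon_0})$ time on a word RAM for instances with $p\le q^\gamma$. This holds even for comparing the optimum with a given number, for points in general position with integer coordinates of $O(\log q)$ bits.*

For the unconditional statement, take $h=\sum_{j<d}h_j(X_j+Y)$, where each $h_j$ is $0$ at the integers and $1$ at the half-integers. Take $o=0$. For $\gamma=0$, use the single box of Lemma 3.5 as the only island, with $r=1$.

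On an island, the coordinates $(X_1+Y,\dots,X_{d-1}+Y,\sigma)$ of $\tilde c+z$ differ from an invertible affine map of $z$, with fixed linear part, by a map with Lipschitz constant $o(1)$. The part $|z|_\infty\le m$ therefore contains $\Omega(m^{d-1})$ cells

$$|X_j+Y-n_j|\le\tfrac12\quad(j<d),\qquad|\sigma-\sigma_0|\le1,$$

with integers $n_j$ and disjoint interiors. We have $F=o(1)$ in the middle of each cell and $F\ge1-o(1)$ on its boundary.

There are at least $r^d$ islands, and so $\Omega(rM^{d-1})$ cells. Applying assertion 1 of Lemma 3.1 to $F-1/2$, with $\epsilon$ sufficiently small, gives the last result.

**Theorem 3.11.** *Let $d\ge2$, $\gamma\in[0,1]$ and $\epsilon_0>0$. For arbitrarily large $q$ there are an instance in general position with $p\le q^\gamma$ and a number $\lambda$, such that $\{H:s(H)<\lambda\}$ has at least $q^{d-1+\gamma-\epsilon_0}$ components. Each component contains a locally optimal separator.*

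Table 1: Bounds for MinSum². In the last column, SETH excludes the running time shown.

| Instances | Bound in [2] | Theorem 2.2 | Theorem 3.10 |
|---|---|---|---|
| $p=1$, $d=2$ | $O(q^2)$ | $O(q^{1+\epsilon})$ | not applicable |
| $p=1$, $d\ge3$ | $O(q^d)$ | $O(q^{d-1+\epsilon})$ | $O(q^{d-1-\epsilon})$ |
| $p\le q^\gamma$, $0<\gamma\le1$, $d\ge2$ | $O(q^d)$ | $O(q^{d-1+\gamma+\epsilon})$ | $O(q^{d-1+\gamma-\epsilon})$ |
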